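\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prot}{p_{\mathrm{rot}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The exact worst-case size of the $L^2$ test\\ for functional association studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L^2$ test for association between a genetic marker and a curve is calibrated by a weighted sum of chi-squares, with estimated eigenvalues as weights. We determine how far this substitution can inflate the type I error. For one tested covariate and Gaussian errors, the largest size over all covariance operators is exactly the probability that Student's $t$ exceeds the normal critical value. This holds for every sample size and every nominal level up to $e^{-3}\approx0.0498$, however small. It follows from a deterministic inequality between the reported $p$-value and an exact rotation $p$-value, and it gives the best possible correction based on the reported number. If the covariance is instead estimated under the null model, every weighting of the principal components gives a valid test at levels up to $P(\chi^2(1)\ge3)\approx0.083$, and this constant is sharp. For several tested covariates we give a dimension-free bound, which shows that the $F$ distribution describes the worst case with vanishing relative error at small levels. We apply the results to a published asthma study.
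\end{abstract}

\noindent\textit{Key words and phrases.} Functional data analysis, functional linear model, genome wide association study, hypothesis testing, least favorable distribution, quadratic forms.

\section{Introduction}

\subsection{Genome wide scans of curves}

Reimherr and Nicolae (2014) tested about 670,000 single nucleotide polymorphisms (SNPs) for association with the lung function curves of 540 children in the Childhood Asthma Management Program (CAMP). They reported one association, with a $p$-value of $1.016\times10^{-8}$. That number is a tail probability of a weighted sum of chi-squares. Its weights are the eigenvalues of a covariance operator, estimated from the same 540 curves.

For a scalar Gaussian response, the effect of estimating the variance is known exactly: the normal law becomes Student's. For curves there are infinitely many unknown eigenvalues, most of them are estimated poorly, and the $p$-value is read far out in the tail. We ask how optimistic such a $p$-value can be.

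\subsection{The $L^2$ test}

Let $\mathbf Y$ be a vector of $N$ curves in $L^2[0,1]$, and consider the model
\[
\mathbf Y=\mathbf X_1\beta_1+\mathbf X_2\beta_2+\varepsilon,
\qquad H_0:\beta_2=0 .
\]
The $J$ columns of $\mathbf X_1$ hold the intercept and other adjustments, and the $K$ columns of $\mathbf X_2$ are tested. An additive SNP effect, a one-sample mean and a two-sample comparison all have $K=1$. The full design has rank $J+K$, and $n=N-J-K\ge1$.

Let $S_0$ and $S_1$ be the sums of $e\otimes e$ over the residual curves $e$ of the null and full least squares fits. The $L^2$ statistic is $\Lambda=\tr S_0-\tr S_1$. If $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ are the eigenvalues of $\hat C=S_1/n$, its \emph{plug-in $p$-value} is
\[
\hat p=P^*\Bigl(\sum_{i=1}^n\hat\lambda_i\chi_i^2(K)\ge\Lambda\Bigr),
\]
where $P^*$ holds the data fixed.

Throughout, $g,g_1,g_2,\ldots$ are independent standard normal variables, and $\tau_n$ has Student's distribution with $n$ degrees of freedom. Define $z_\alpha$ by $P(|g|\ge z_\alpha)=\alpha$, and put
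\[
H_n(\alpha)=P(|\tau_n|\ge z_\alpha),\qquad H_n(0)=0.
\]
Our main result is that, for $K=1$ and Gaussian errors with covariance operator $C$,
\begin{equation}\label{main}
\max_{C}\;P_{H_0}(\hat p\le\alpha)=H_n(\alpha)
\qquad\text{for all } n\ge1\text{ and }0<\alpha\le e^{-3}.
\end{equation}
In terms of size, estimating a whole covariance operator never costs more than estimating one variance.

\subsection{Related methodologies}

Asymptotic theory for the $L^2$ test at a fixed level is given by Zhang and Chen (2007) and Reimherr and Nicolae (2014). Finite-sample theory for norms with an estimated covariance typically bounds a Kolmogorov distance [Spokoiny and Zhilova (2015), G\"otze et al.\ (2019)]. Such bounds depend on the dimension or the spectrum, and they are additive, so they say little at a level of $10^{-8}$. The sharp bounds of Zhilova (2026) concern the separate step of normal approximation. Arlot, Blanchard and Roquain (2010) and Maillard and Saumard (2026) obtain guarantees in high dimension by adding remainder terms to a resampling threshold. In contrast, \eqref{main} is an identity for the unmodified test.

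Exact tests are available through rotation invariance [L\"auter, Glimm and Kropf (1998), Langsrud (2005)]. The rotation $p$-value used below is the spherical reference studied by Wang (2026), and similar ratios of quadratic forms are used in genetics [Schweiger et al.\ (2017)]. Our contribution is a sharp inequality between that $p$-value and $\hat p$. To our knowledge, neither this inequality nor \eqref{main} has been published. The nearest classical analogue is the Student bound for the Behrens--Fisher statistic [Mickey and Brown (1966)].

We differentiate tail probabilities with respect to the weights and then use unimodality. That technique comes from work on sums of gamma variables [Bock et al.\ (1987), Sz\'ekely and Bakirov (2003), Roosta-Khorasani and Sz\'ekely (2015)]. Hallman (2024) suggested that it might extend to normalized Gaussian vectors, which is the case needed here.

\subsection{Overview}

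Section~\ref{smeth} describes the correction, first for one predictor and then for several. Section~\ref{sweights} treats weighted statistics built from the null fit. Section~\ref{snum} evaluates the worst-case inflation, Section~\ref{sapp} returns to CAMP, and Section~\ref{sdisc} states what remains open. Formal statements are in Appendix~\ref{sres} and proofs are in Appendix~\ref{sproofs}.

\section{Methodology}\label{smeth}

\subsection*{Single predictor}

Let $K=1$. The operator $S_0$ has rank at most $n+1$. Denote its leading eigenvalues, zeros included, by $\mu_1\ge\cdots\ge\mu_{n+1}$. Under a Gaussian null, the law of $\Lambda$ given $S_0$ is that of $\sum\mu_ig_i^2/\sum g_i^2$. This gives the \emph{rotation $p$-value}
\[
\prot=P^*\Bigl(\sum_{i=1}^{n+1}(\mu_i-\Lambda)g_i^2\ge0\Bigr).
\]
Theorem~\ref{tdet} shows that, for any curves and any design,
\begin{equation}\label{det}
\hat p\le e^{-3}\quad\Longrightarrow\quad \prot\le H_n(\hat p).
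\end{equation}
Equality holds when the null residuals are all multiples of one curve. The identity \eqref{main} follows (Theorem~\ref{tsize}). Since \eqref{det} involves no model, the same bound on the size holds for arbitrary curves when the tested covariate is Gaussian.

To correct a reported $p$-value, one therefore converts it to a two-sided $z$-score and refers that score to Student's distribution. The result, $H_n(\hat p)$, is valid at all levels up to $H_n(e^{-3})$. This range always includes $4.97\%$, and it includes $5\%$ when $n\le1000$. By \eqref{main}, no larger cutoff for $\hat p$ is valid for every $C$.

The result also applies to estimation. Let $\tilde X$ be the residual of $\mathbf X_2$ on $\mathbf X_1$, and let $\hat q$ be the upper $\alpha$ point of $\sum\hat\lambda_ig_i^2$. Subtracting $\mathbf X_2\beta_2$ from the data does not change $\hat C$. Hence, for $\alpha\le e^{-3}$, the confidence ball
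\[
\{b:\ |\tilde X|^2\,\|\hat\beta_2-b\|^2<\hat q\}
\]
has minimal coverage exactly $1-H_n(\alpha)$ over Gaussian errors with $C\neq0$.

The proof of \eqref{det} has two parts. A majorization argument reduces the problem to an estimated effect that lies along the leading residual principal component. We then connect $\prot$ to $\hat p$ by adding degrees of freedom two at a time. At each step, a convexity argument disposes of all the other components, and the Neyman--Pearson lemma shows that the leading one costs no more than in the scalar case.

\subsection*{Multiple predictors}

For $K\ge2$, let $q_{K,\alpha}$ be the upper $\alpha$ point of $\chi^2(K)$. A covariance of rank one gives the size
\[
H_{K,n}(\alpha)=P(KF_{K,n}\ge q_{K,\alpha}).
\]
We do not prove that this is the exact maximum. Theorem~\ref{tmulti} gives an explicit upper bound that does not depend on $C$. With $\ell=\log(1/\alpha)$, it implies that
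\[
\frac{\sup_C P_{H_0}(\hat p\le\alpha)}{H_{K,n}(\alpha)}\to1
\qquad\text{if }\alpha\to0\text{ and }\frac{\ell\log\ell}{n}\to0 .
\]
In this range the worst-case size is $\alpha\exp\{(1+o(1))\ell^2/n+o(1)\}$. The nominal level is thus reliable precisely when $\ell=o(\sqrt n)$, while the $F$ correction remains accurate until $\ell$ is almost of order $n$.

\section{General weighting schemes}\label{sweights}

Reimherr and Nicolae (2014) place $\Lambda$ in a family of weighted statistics. Take $K=1$, and let $\hat v_i$ be the eigenfunctions of $S_0$ with $\mu_i>0$. Let $\hat R_i^2$ be the fraction of the null residual sum of squares along $\hat v_i$ that is explained by $\mathbf X_2$. With the null degrees of freedom as normalization, the statistics and their $p$-values are
\[
\Lambda(\mathbf w)=(n+1)\sum_iw_i\hat R_i^2,\qquad
p_{\mathbf w}=P^*\Bigl(\sum_iw_ig_i^2\ge\Lambda(\mathbf w)\Bigr).
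\]
Indicator weights give the principal component test. The weights $w_i=\mu_i/(n+1)$ give $\Lambda$ itself, now calibrated with the eigenvalues of the null fit.

These tests need no correction. Theorem~\ref{tweights} shows that $P_{H_0}(p_{\mathbf w}\le\alpha)\le\alpha$ for all nonnegative weights chosen from $S_0$, provided that
\[
\alpha\le\alpha_*:=P(g^2\ge3)\approx0.083 .
\]
The statement fails at every $\alpha\in(\alpha_*,1)$. For indicator weights, the exact null law already follows from L\"auter, Glimm and Kropf (1998).

One eigendecomposition of the null residuals therefore serves for a whole scan. Moreover, under Gaussian errors, noise in the $\hat v_i$ cannot inflate these tests at any allele frequency. Excess false positives from them at rare alleles would indicate a departure from that error model.

\section{Numerical study}\label{snum}

Because \eqref{main} is exact, the worst case can be read from Student's distribution without simulation. Table~\ref{tab} shows that an inflation of a few percent at conventional levels can be substantial at the genome wide level.

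\begin{table}[h]
\centering
\caption{Worst-case ratio $H_n(\alpha)/\alpha$ of actual to nominal size, rounded}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\hline
$\alpha$ & $n=100$ & $n=200$ & $n=534$ & $n=2000$\\
\hline
$10^{-2}$ & 1.15 & 1.07 & 1.03 & 1.01\\
$10^{-4}$ & 1.80 & 1.36 & 1.13 & 1.03\\
$5\times10^{-8}$ & 7.2 & 2.9 & 1.53 & 1.12\\
\hline
\end{tabular}
\end{table}

If genotype is coded as a factor with three levels, then $K=2$. For $n=533$ and $\alpha=5\times10^{-8}$, Theorem~\ref{tmulti} places the worst-case ratio between $1.6$ and $2.1$.

\section{Application}\label{sapp}

We use only the figures published by Reimherr and Nicolae (2014). We treat their smoothed curves as independent and Gaussian with a common covariance, and their $p$-values as computed from all the estimated eigenvalues.

The CAMP model has an intercept, age, gender, two treatment contrasts and one SNP, so $n=534$. The Bonferroni threshold is $0.05/670{,}000\approx7.5\times10^{-8}$. At that threshold, the expected number of false positives under the global null can be as large as about $0.075$, and no larger.

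The reported association, with rs12734254, has corrected $p$-value
\[
H_{534}(1.016\times10^{-8})\approx1.7\times10^{-8}.
\]
It remains significant whatever the covariance operator may be. The SNP by treatment interaction has $K=2$, $n=532$ and reported $p$-value $0.00284$. Regarded as a single test, it has a corrected $p$-value below $0.0036$ by Theorem~\ref{tmulti}.

\section{Discussion}\label{sdisc}

For one tested covariate, the scalar problem is least favorable for the functional $L^2$ test at every sample size. No condition on smoothness, eigenvalue spacing or effective rank is needed. When the curves are available, $\prot$ can be computed directly. The correction $H_n$ is useful when only published $p$-values are available, and for confidence balls.

Three limitations remain. First, we do not claim that $e^{-3}$ is the largest level for which \eqref{main} holds. Some restriction is needed: if $C$ has $d$ equal nonzero eigenvalues and $d\to\infty$, then $\hat p\to P(\chi^2(n)\ge n)<1/2$. Second, we conjecture that $H_{K,n}(\alpha)$ is the exact maximum for $K\ge2$ at small levels, but we have only proved this asymptotically. Third, our results isolate the cost of estimating the covariance. They do not cover non-Gaussian curves combined with discrete genotypes, or dependence created by pooled smoothing.

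\appendix
\section{Finite-sample results}\label{sres}

The space $L^2[0,1]$ may be replaced by any separable Hilbert space.

\begin{assumption}\label{a1}
The design is fixed, $\beta_2=0$, and the errors are i.i.d.\ centered Gaussian elements with covariance operator $C\ne0$.
\end{assumption}

\begin{assumption}\label{a2}
We have $K=1$, the matrix $\mathbf X_1$ is fixed, and $\mathbf X_2\sim\mathcal N(\mathbf X_1\gamma,\sigma^2I)$ with $\sigma>0$. The vector $\mathbf Y$ is independent of $\mathbf X_2$ and has an arbitrary distribution.
\end{assumption}

\subsection*{Single predictor}

\begin{theorem}\label{tdet}
Let $K=1$. For every data set with $\hat p\le e^{-3}$, we have $\prot\le H_n(\hat p)$. Equality holds if $S_0$ has rank one.
\end{theorem}

\begin{theorem}\label{tsize}
Let $K=1$ and $0<\alpha\le e^{-3}$. Under Assumption~\ref{a1} or Assumption~\ref{a2},
\[
P(\hat p\le\alpha)\le H_n(\alpha).
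\]
Equality holds under Assumption~\ref{a1} if $C$ has rank one.
\end{theorem}

\begin{theorem}\label{tweights}
Let $K=1$, and let the weights $w_i\ge0$ and the eigenfunctions $\hat v_i$ be measurable functions of $S_0$. Under Assumption~\ref{a1} or Assumption~\ref{a2},
\[
P(p_{\mathbf w}\le\alpha)\le\alpha\qquad\text{for }0<\alpha\le\alpha_* .
\]
If $\alpha_*<\alpha<1$, the inequality fails for all large $n$ under Assumption~\ref{a1}, with $C$ of rank one and $w_i=\mu_i/(n+1)$.
\end{theorem}

\subsection*{Multiple predictors}

For $k>0$ and $x\ge0$, put
\[
\psi_k(x)=x-\frac k2\log\Bigl(1+\frac{2x}k\Bigr).
\]
This function is convex and increasing, with derivative $2x/(k+2x)$.

\begin{theorem}\label{tmulti}
Let $2\le K\le n$, $0<\alpha<e^{-1}$ and $\ell=\log(1/\alpha)$. Define $x_*$ by $\psi_K(x_*)=\ell-1$. Let $v_\alpha=\operatorname{Var}(g\mid g>z)$, where $P(g>z)=e\alpha$. Under Assumption~\ref{a1},
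\[
H_{K,n}(\alpha)\le\sup_CP(\hat p\le\alpha)\le\alpha\exp\{v_\alpha+\psi_n(x_*+1)\}.
\]
If $K$ is fixed, $\alpha\to0$ and $(\ell\log\ell)/n\to0$, then all three quantities equal $(1+o(1))\,\alpha e^{\psi_n(\ell)}$.
\end{theorem}

\section{Proofs}\label{sproofs}

We begin with some identities for quadratic forms. For finitely many real $c_i$ and $\delta>0$, let
\[
X=\delta\zeta+\sum_ic_ig_i^2,
\]
where $\zeta$ is an independent standard normal variable, included to make all densities smooth. Let $W,W'$ be further independent $\chi^2(2)$ variables. Write $f$, $f_i$ and $f_{ij}$ for the densities of $X$, $X+c_iW$ and $X+c_iW+c_jW'$. The characteristic function of $X$ is $e^{-\delta^2\omega^2/2}\prod_i(1-2\mathrm ic_i\omega)^{-1/2}$, and adding $c_iW$ divides it by $1-2\mathrm ic_i\omega$. Fourier inversion gives
\begin{gather}
f=f_i+2c_if_i',\qquad f_i-f_j=-2(c_i-c_j)f_{ij}',\label{i1}\\
xf(x)=-\delta^2f'(x)+\sum_ic_if_i(x),\label{i2}\\
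\frac{\partial}{\partial c_i}P(X\ge x)=f_i(x),\qquad
\frac{\partial^2}{\partial c_i\,\partial c_j}P(X\ge x)=-(1+2\cdot1_{i=j})f_{ij}'(x).\label{i3}
\end{gather}

Normal and gamma laws are self-decomposable, and this property is preserved by real scaling and convolution. Yamazato (1978) proved that every self-decomposable law on the line is unimodal. The first lemma locates the mode. It also applies to $f_i$ and $f_{ij}$, which are densities of the same form as $f$.

\begin{lemma}\label{lmode}
If $b\ge0$ and $c_i\ge-b$ for all $i$, then $f'(x)\le0$ for $x\ge\E X+2b$.
\end{lemma}

\begin{proof}
Let $x_0$ be a mode, and put $d_i=\{f(x_0)-f_i(x_0)\}/\{2f(x_0)\}$. Since $f_i$ is an average of translates of $f$, we have $d_i\ge0$. Differentiating \eqref{i2} and using \eqref{i1} gives
\[
f+xf'=-\delta^2f''+\tfrac12\sum_i(f-f_i).
\]
At $x_0$ we have $f'=0$ and $f''\le0$, so $\sum d_i\le1$. Then \eqref{i2} gives
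$x_0=\sum c_i(1-2d_i)\le\E X+2b$.
\end{proof}

\begin{lemma}\label{ltail}
Let $Q=\sum\lambda_ig_i^2$ be a finite sum with $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\lambda_1>0$. Put $T=\sum\lambda_i$.
\begin{enumerate}
\item[(i)] If $P(Q\ge t)\le\alpha_*$, then $t\ge T+2\lambda_1$.
\item[(ii)] If $P(Q\ge t)\le e^{-3}$, then $t\ge T+2\lambda_1+2\lambda_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x\ge2\lambda_1$, and consider weights $c_i\in[0,x/2]$. By \eqref{i1} and \eqref{i3},
\[
\frac{\partial}{\partial c_i}P(X\ge\E X+x)=(f_i-f)(\E X+x)=-2c_if_i'(\E X+x).
\]
This is nonnegative by Lemma~\ref{lmode} with $b=0$, because $f_i$ has mean $\E X+2c_i$. Letting $\delta\to0$, we see that deleting terms from $Q$ cannot increase $P(Q-\E Q\ge x)$.

Taking $x=2\lambda_1$ and keeping one term gives $P(Q\ge T+2\lambda_1)\ge\alpha_*$. The tail of $Q$ is strictly decreasing on $(0,\infty)$, so (i) follows.

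For (ii), take $x=2\lambda_1+2\lambda_2$ and keep two terms. In polar coordinates, $(\lambda_1g_1^2+\lambda_2g_2^2)/(\lambda_1+\lambda_2)$ is the product of a standard exponential variable and an independent $U\in[0,2]$ with $\E U=1$. Hence
\[
P(Q\ge T+2\lambda_1+2\lambda_2)\ge\E e^{-3/U}.
\]
The function $e^{-3/u}-e^{-3}(3u-2)$ is convex on $(0,3/2]$ and has a double zero at $1$. It is concave on $[3/2,2]$, and it is positive at $2$ because $e^{3/2}>4$. It is therefore nonnegative on $(0,2]$, and $\E e^{-3/U}\ge e^{-3}$.
\end{proof}

\begin{lemma}\label{lnp}
Let $m\ge1$ and $z\ge\sqrt3$, and let $k:\mathbb R\to[0,1]$ be measurable. If $\E k(\tau_{m+2})\le P(|\tau_{m+2}|\ge z)$, then $\E k(\tau_m)\le P(|\tau_m|\ge z)$.
\end{lemma}

\begin{proof}
Write $\rho(x^2)$ for the ratio of the density of $\tau_m$ to that of $\tau_{m+2}$ at $x$. Then
\[
(\log\rho)'(y)=\frac{y-1}{(m+y)(m+2+y)}.
\]
For $m=1$, this integrates to zero over $[0,3]$. For $m>1$, the integrand for $m=1$ is multiplied by the positive increasing function $(1+y)(3+y)/\{(m+y)(m+2+y)\}$. Since the only sign change is from negative to positive, the integral is nonnegative. Thus $\rho(3)\ge\rho(0)$.

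As $\rho$ decreases on $[0,1]$ and increases afterwards, $\rho(x^2)\le\rho(z^2)$ for $|x|\le z$, and the reverse holds for $|x|\ge z$. With $\Delta(x)=k(x)-1_{|x|\ge z}$, it follows that
\[
\E\Delta(\tau_m)\le\rho(z^2)\,\E\Delta(\tau_{m+2})\le0.\qedhere
\]
\end{proof}

For nonnegative weights $w_i$, finitely many of which are nonzero, we now write
\begin{equation}\label{nota}
L=\sum_iw_ig_i^2,\qquad V_m=\sum_{i=1}^mg_i^2,\qquad B_m=L/V_m,\qquad \tau_m^2=mg^2/V_m .
\end{equation}
We use $B_m$ only when $w_i=0$ for $i>m$. It then depends only on the direction of $(g_1,\ldots,g_m)$, so it is independent of $\tau_m$ and of $\tau_{m+2}$.

\begin{lemma}\label{lstep}
Let $M=m+2$, $a\ge0$ and $t>0$. Suppose that $a>0$ or that $B_m$ has no atoms. If
\[
h(s)=P(Mag^2+sL-tV_M\ge0)
\]
is convex on $[m,M]$, then $P(a\tau_M^2+mB_m\ge t)\le P(a\tau_M^2+MB_M\ge t)$.
\end{lemma}

\begin{proof}
The function $h_0(s)=P(a\tau_M^2+sB_m\ge t)$ is continuous for $s>0$, and $h(s)=P(a\tau_M^2+sB_M\ge t)$. The variables $B_m$, $V_m/V_M$ and $\tau_M$ are independent, and $V_m/V_M$ has the $\mathrm{Beta}(m/2,1)$ distribution. Therefore
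\[
s^{m/2}h(s)=\frac m2\int_0^sy^{m/2-1}h_0(y)\,dy .
\]
Differentiating at $s=m$ gives $h_0(m)=h(m)+2h'(m)$. By convexity, this is at most $h(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tdet}]
Let the $n+1$ columns of $A$ be an orthonormal basis for the orthogonal complement of the columns of $\mathbf X_1$. Put
\begin{equation}\label{canon}
Z=A^T\mathbf Y,\qquad u=\frac{A^T\mathbf X_2}{|A^T\mathbf X_2|},\qquad D=\sum_ku_kZ_k .
\end{equation}
Then $S_0=\sum Z_k\otimes Z_k$, $S_1=S_0-D\otimes D$ and $\Lambda=\|D\|^2$. Write $t=\Lambda$, $\lambda_i=\hat\lambda_i$ and $T=\sum\lambda_i$, noting that $\lambda_{n+1}=0$. Since $\hat p<1$, we have $t>0$.

If $S_0$ has rank one, then $\hat p=P(\lambda_1g^2\ge t)$ and $\prot=P(\lambda_1\tau_n^2\ge t)$, which gives equality. This includes the case $\lambda_1=0$, so we may assume $\lambda_1>0$. Lemma~\ref{ltail}(ii) gives
\begin{equation}\label{far}
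t\ge T+2\lambda_1+2\lambda_2 .
\end{equation}

\emph{Step 1: majorization.} Apply Ky Fan's inequality for sums of leading eigenvalues to $S_0=S_1+D\otimes D$. Together with equality of the traces, it shows that $\mu=(\mu_1,\ldots,\mu_{n+1})$ is majorized by
\[
\nu=(n\lambda_1+t,\ n\lambda_2,\ \ldots,\ n\lambda_{n+1}).
\]
Let $\xi$ be any vector majorized by $\nu$, and take $c_i=\xi_i-t\ge-t$. Then $\E X=n(T-t)$, and $\xi_i+\xi_j\le n\lambda_1+n\lambda_2+t$ for $i\ne j$. By \eqref{far},
\[
\E X+2c_i+2c_j+2t\le n(T+2\lambda_1+2\lambda_2-t)\le0 .
\]
Lemma~\ref{lmode} gives $f_{ij}'(0)\le0$. Hence, by \eqref{i1} and \eqref{i3},
\[
(\xi_i-\xi_j)\Bigl(\frac\partial{\partial\xi_i}-\frac\partial{\partial\xi_j}\Bigr)P(X\ge0)
=-2(\xi_i-\xi_j)^2f_{ij}'(0)\ge0 .
\]
Moving two coordinates toward each other with their sum fixed therefore cannot increase $P(X\ge0)$. One reaches $\mu$ from $\nu$ by finitely many such moves and permutations [Marshall, Olkin and Arnold (2011), Chapter 2], and every intermediate vector is majorized by $\nu$. We may let $\delta\to0$, since the limiting forms are nonzero and so have no atoms.

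In \eqref{nota}, take $w_i=\lambda_{i+1}$, and define
\[
R_m=P(\lambda_1g^2+L\ge tV_m/m)=P(\lambda_1\tau_m^2+mB_m\ge t),\qquad m\ge n .
\]
The form with weights $\nu_i-t$ has the law of $n\lambda_1g^2+nL-tV_n$. We have thus shown that $\prot\le R_n$.

\emph{Step 2: convexity.} Fix $m\ge n$, and let $M=m+2$ and $0<s\le M$. Consider
\[
X=\delta\zeta+M\lambda_1g^2+\sum_{i=1}^Mc_ig_i^2,\qquad c_i=sw_i-t .
\]
All weights are at least $-t$. For $1\le i,j\le M$, \eqref{far} gives
\[
\E X+2c_i+2c_j+2t\le M(T+4\lambda_2-t)-2t<0 .
\]
By Lemma~\ref{lmode} and \eqref{i3},
\[
\frac{d^2}{ds^2}P(X\ge0)=-\sum_{i,j=1}^Mw_iw_j(1+2\cdot1_{i=j})f_{ij}'(0)\ge0 .
\]
Convexity is preserved as $\delta\to0$. Lemma~\ref{lstep}, with $a=\lambda_1$, now gives
\begin{equation}\label{half}
P(\lambda_1\tau_{m+2}^2+mB_m\ge t)\le R_{m+2}.
\end{equation}

\emph{Step 3: descent in the degrees of freedom.} Let $k(x)=P(\lambda_1x^2+mB_m\ge t)$. Then $\E k(\tau_m)=R_m$, and $\E k(\tau_{m+2})\le R_{m+2}$ by \eqref{half}. For $z\ge\sqrt3$, Lemma~\ref{lnp} shows that
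\begin{equation}\label{desc}
R_{m+2}\le P(|\tau_{m+2}|\ge z)\quad\Longrightarrow\quad R_m\le P(|\tau_m|\ge z).
\end{equation}
Since $\hat p\le e^{-3}<\alpha_*$, we can choose $\sqrt3\le z<z_{\hat p}$. As $m\to\infty$,
\[
R_m\to\hat p,\qquad P(|\tau_m|\ge z)\to P(|g|\ge z)>\hat p .
\]
The premise of \eqref{desc} therefore holds for all large $m$. Descending through the integers with the parity of $n$ gives $R_n\le P(|\tau_n|\ge z)$. Now let $z\uparrow z_{\hat p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tsize}]
Both $p$-values are functions of $(S_0,D)$, in the notation of \eqref{canon}. Under Assumption~\ref{a2}, $u$ is uniform on the unit sphere and independent of $Z$. Under Assumption~\ref{a1}, $OZ$ has the same law as $Z$ for every orthogonal matrix $O$, and it yields the same $S_0$. Taking $O$ to be independent and Haar distributed shows that the law of $(S_0,D)$ is unchanged if $u$ is made uniform and independent of $Z$. We may therefore assume this in both cases.

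The Gram matrix $G=(\langle Z_k,Z_l\rangle)$ has eigenvalues $\mu_1,\ldots,\mu_{n+1}$, and $\Lambda=u^TGu$. Given $Z$, the value $\prot$ is thus the upper tail function of $\Lambda$ evaluated at $\Lambda$. It follows that $P(\prot\le\gamma)\le\gamma$ for all $\gamma\in[0,1]$. By Theorem~\ref{tdet},
\[
P(\hat p\le\alpha)\le P\bigl(\prot\le H_n(\alpha)\bigr)\le H_n(\alpha).
\]
If $C$ has rank one, then $\hat p\le\alpha$ exactly when $\Lambda/\hat\lambda_1\ge z_\alpha^2$, and this ratio has the law of $\tau_n^2$.
\end{proof}

Theorem~\ref{tweights} rests on the following comparison between the sphere and the Gaussian.

\begin{lemma}\label{lsphere}
Let $d\ge2$, and let $w_1,\ldots,w_d\ge0$ be not all zero. If $t\ge\sum w_i+2\max w_i$, then $P(dB_d\ge t)\le P(L\ge t)$.
\end{lemma}

\begin{proof}
The variable $dB_d$ has an atom only when it equals the constant $\sum w_i<t$. Both sides are therefore continuous in $(\mathbf w,t)$ on the stated region, and we may assume that $w_1,\ldots,w_d$ are positive and distinct. Put $w_i=0$ for $i>d$.

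Fix $m\ge d$, and let $M=m+2\ge4$. Now take $\delta=0$, so that
\[
X=\sum_{i=1}^Mc_ig_i^2,\qquad c_i=sw_i-t,\qquad h(s)=P(X\ge0).
\]
We show that $h$ is convex on $[m,M]$. Lemma~\ref{lstep} with $a=0$ then gives $P(mB_m\ge t)\le P(MB_M\ge t)$, and the result follows because $mB_m\to L$.

At most one $c_i$ vanishes, so the characteristic function of $X$ is $O(|\omega|^{-3/2})$, locally uniformly in $s$. By dominated convergence in the inversion formula, $f$ and the $f_i$ are continuous in $(s,x)$, and $h'(s)=\sum w_if_i(0)$ is continuous. It thus suffices to prove $h''(s)\ge0$ outside the finite set where some $c_i$ vanishes.

For such $s$, the $f_i$ are continuously differentiable. The first identity in \eqref{i1}, the identity \eqref{i2}, the relation $\partial f/\partial c_i=-f_i'$, and Lemma~\ref{lmode} applied to $f_i$ all pass to the limit $\delta=0$. Put $\bar c=\max c_i$ and $e_i=-f_i'(0)$. If $\bar c<0$, then $h$ vanishes near $s$, so assume $\bar c>0$. We have
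\begin{equation}\label{cbar}
\E X+2\bar c+2t=s\Bigl(\sum w_i+2\max w_i\Bigr)-Mt\le0,
\end{equation}
and hence $e_i\ge0$ by Lemma~\ref{lmode}.

By \eqref{i1}, $f_i(0)=f(0)+2c_ie_i$. The value and the derivative of \eqref{i2} at $x=0$ give
\[
\sum c_if_i(0)=0,\qquad \sum c_i^2e_i=-\tfrac12f(0)\,\E X,\qquad \sum c_ie_i=-f(0).
\]
Consequently $sh'(s)=\sum(c_i+t)f_i(0)=t(M-2)f(0)$. Since $df(0)/ds=\sum w_ie_i$, we obtain
\[
s^2h''(s)=t(M-2)\Bigl\{\sum(c_i+t)e_i-f(0)\Bigr\}.
\]
Finally, $(c_i+t)e_i\ge0$ and \eqref{cbar} imply
\[
\bar c\sum(c_i+t)e_i\ge\sum c_i(c_i+t)e_i=-\bigl(\tfrac12\E X+t\bigr)f(0)\ge\bar cf(0).
\]
Hence $h''(s)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tweights}]
As in the proof of Theorem~\ref{tsize}, take $u$ uniform and condition on $Z$. The vectors $a_i=\mu_i^{-1/2}(\langle Z_k,\hat v_i\rangle)_k$ are orthonormal, and
\[
\hat R_i^2=\langle D,\hat v_i\rangle^2/\mu_i=(a_i^Tu)^2 .
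\]
Thus $\Lambda(\mathbf w)$ has the law of $dB_d$ with $d=n+1$, after padding the weights with zeros. If all weights vanish, then $p_{\mathbf w}=1$. Otherwise $p_{\mathbf w}\le\alpha$ exactly when $\Lambda(\mathbf w)\ge t$, where $P(L\ge t)=\alpha$. Lemmas~\ref{ltail}(i) and~\ref{lsphere} bound the probability of this event by $\alpha$.

In the rank one case, the size is $P(du_1^2\ge z_\alpha^2)$. The density of $\sqrt d\,u_1$ is proportional to $(1-x^2/d)^{(d-3)/2}$. Uniformly on compact sets, it equals
\[
\varphi(x)\bigl\{1-(x^4-6x^2+3)/(4d)+O(d^{-2})\bigr\},
\]
where $\varphi$ is the standard normal density. Integrating over $[-z_\alpha,z_\alpha]$ shows that the size is
\[
\alpha+\frac{\varphi(z_\alpha)z_\alpha(3-z_\alpha^2)}{2d}+O(d^{-2}).
\]
For $\alpha_*<\alpha<1$, this exceeds $\alpha$ when $d$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tmulti}]
The lower bound is the case of rank one. For the upper bound, let $\hat q$ be the upper $\alpha$ point of the plug-in distribution, so that the test rejects when $\Lambda\ge\hat q$. Projecting the errors on the first $d$ eigenfunctions of $C$ gives versions of $\Lambda$ and $\hat q$ that converge almost surely as $d\to\infty$. Also $P(\Lambda=\hat q)=0$, because $\Lambda$ has no atoms and is independent of $\hat C$. We may therefore take $C=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$ with all $\lambda_i>0$. Then
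\[
\Lambda=\sum\lambda_i\xi_i,\qquad\hat C_{ii}=\lambda_i\eta_i,
\]
where $\xi_i\sim\chi^2(K)$ and $\eta_i\sim\chi^2(n)/n$ are all independent. Since $K\ge2$, positive combinations of independent $\chi^2(K)$ variables have log-concave densities and tail functions.

Let $f$ and $\bar F$ be the density and tail function of $\Lambda$. Choose $t$ with $\bar F(t)=e\alpha$, and put
\[
r=f(t)/\bar F(t),\qquad m_i=\E[\xi_i\mid\Lambda\ge t],\qquad \theta=r\,\E[\Lambda-t\mid\Lambda\ge t].
\]

\emph{Step 1: a linear lower bound for $\hat q$.} This step is a form of the $1/e$ bound of Gr\"unbaum (1960). Let $\Gamma$ be an independent $d\times K$ standard Gaussian matrix. Then $\Lambda^*=\tr(\Gamma^T\hat C\Gamma)$ has the plug-in distribution, and the event $\mathcal E=\{\tr(\Gamma^TC\Gamma)\ge t\}$ has probability $e\alpha$. Changing the sign of a row of $\Gamma$ preserves $\mathcal E$, so
\[
\E^*[\Lambda^*\mid\mathcal E]=\sum\lambda_im_i\eta_i .
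\]
The function $\Psi(x)=-\log P^*(\Lambda^*\ge x)$ is convex and strictly increasing on $(0,\infty)$, and $\Psi(\Lambda^*)$ is standard exponential. The mean of a standard exponential variable given an event of probability $\gamma$ is at most $1+\log(1/\gamma)$. Jensen's inequality therefore gives $\Psi(\sum\lambda_im_i\eta_i)\le\ell=\Psi(\hat q)$, and so $\hat q\ge\sum\lambda_im_i\eta_i$.

By log-concavity, $\bar F(x)\le e\alpha\,e^{-r(x-t)}$ for all $x$. In particular, $\theta\le1$. Put $y_i=r\lambda_im_i$, so that $\sum y_i=rt+\theta$. Since $\E e^{-y(\eta_i-1)}=e^{\psi_n(y)}$,
\begin{equation}\label{chern}
P(\Lambda\ge\hat q)\le\E\bar F\Bigl(\sum\lambda_im_i\eta_i\Bigr)
\le\alpha\exp\Bigl\{1-\theta+\sum\psi_n(y_i)\Bigr\}.
\end{equation}

\emph{Step 2: bounding $1-\theta$.} Let $\Phi$ be the standard normal distribution function. The inequality of Ehrhard (1983) states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. As $\Lambda$ is a convex function of a Gaussian vector, $a(x)=\Phi^{-1}(1-\bar F(x))$ is concave on $(0,\infty)$. We have $a(t)=z$, and hence $\bar F(t+x)\ge1-\Phi(z+a'(t)x)$ for $x\ge0$. With $\kappa=\varphi(z)/(1-\Phi(z))$, integration gives
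\[
\E[\Lambda-t\mid\Lambda\ge t]\ge(\kappa-z)/a'(t).
\]
Since $r=a'(t)\kappa$, we conclude that $\theta\ge\kappa(\kappa-z)=1-v_\alpha$.

\emph{Step 3: bounding $\sum\psi_n(y_i)$.} Let $f_i$ and $\bar F_i$ be the density and tail function of $\Lambda+\lambda_iW$, where $W\sim\chi^2(2)$ is independent. Size biasing turns $\chi^2(K)$ into $\chi^2(K+2)$, so
\[
m_i=K\bar F_i(t)/\bar F(t),\qquad tf(t)=K\sum\lambda_if_i(t).
\]
Also $\bar F_i-\bar F=2\lambda_if_i$, because $W$ is exponential. Therefore
\[
x_i:=\frac{m_i-K}2=\frac{K\lambda_if_i(t)}{\bar F(t)}>0,\qquad\sum x_i=rt .
\]
Log-concavity of $f$ makes $f_i/f$ nondecreasing, so $\bar F_i(t)/\bar F(t)\ge f_i(t)/f(t)$. It follows that $d_i:=y_i-x_i\ge0$, and $\sum d_i=\theta\le1$.

For $s_i<1/2$, Jensen's inequality gives
\[
e^{\sum s_im_i}\le\E\bigl[e^{\sum s_i\xi_i}\bigm|\Lambda\ge t\bigr]\le e^{\ell-1}\prod(1-2s_i)^{-K/2}.
\]
Choosing $1-2s_i=K/m_i$ yields $\sum\psi_K(x_i)\le\ell-1=\psi_K(x_*)$. In particular, $x_i\le x_*$. The ratio $\psi_n'/\psi_K'=(K+2x)/(n+2x)$ is nondecreasing because $n\ge K$. Both functions vanish at zero, so $\psi_n/\psi_K$ is nondecreasing too. Hence $\sum\psi_n(x_i)\le\psi_n(x_*)$. By convexity,
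\[
\psi_n(y_i)-\psi_n(x_i)\le\psi_n(x_*+d_i)-\psi_n(x_*)\le d_i\{\psi_n(x_*+1)-\psi_n(x_*)\}.
\]
Summing gives $\sum\psi_n(y_i)\le\psi_n(x_*+1)$. With \eqref{chern} and Step 2, this proves the upper bound.

\emph{Step 4: the limit.} As $\alpha\to0$, we have $v_\alpha\le\E[(g-z)^2\mid g>z]\le2/z^2\to0$. Moreover, $x_*=\ell+O(\log\ell)$ and $\psi_n'(x)\le2x/n$. Thus $\psi_n(x_*+1)-\psi_n(\ell)=O(\ell\log\ell/n)$, and the upper bound is $(1+o(1))\alpha e^{\psi_n(\ell)}$.

For the lower bound, write $q=q_{K,\alpha}$, and note that $\ell\le q/2=O(\ell)$. The function $e^{x/2}P(\chi^2(K)\ge x)$ is proportional to $\int_0^\infty(x+y)^{K/2-1}e^{-y/2}\,dy$. For $s>0$, it follows that
\[
P(\chi^2(K)\ge qs)\ge\alpha e^{-q(s-1)/2}\min(1,s)^{K/2-1}.
\]
Setting $s=\eta_1$ and taking expectations gives
\[
H_{K,n}(\alpha)\ge\alpha e^{\psi_n(q/2)}\,\E\min\Bigl(1,\frac{\eta_1}{1+q/n}\Bigr)^{K/2-1}.
\]
The last expectation tends to one, since $n\to\infty$ and $q/n\to0$. As $\psi_n(q/2)\ge\psi_n(\ell)$, the proof is complete.
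\end{proof}

\end{document}
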